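\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Cube-Root Law for Weighted Norm Error Bounds\\ in Reduced Order Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint tightening in reduced order model predictive control often rests on an estimate $\|A_\epsilon^k\|_G\le M\gamma^k$ for the error dynamics in a weighted Euclidean norm. We ask how conservative the resulting bound on the forced error must be when the overshoot $M$ and the weight $G$ are chosen optimally. The benchmark is the best geometric envelope of the impulse response at the same rate $\gamma$. For stable, linear, discrete-time error dynamics of dimension $N$, with fixed numbers of forcing and constraint directions, the worst-case loss has order $N^{1/3}$, whereas contractive weights can lose a factor of order $N$. For a single constraint direction we determine the worst loss within a factor of $30$, as a function of $N$, the number $p\le N/12$ of forcing directions, and the size of the instantaneous response. If also $p=1$, the exponent drops to $1/4$ when $\gamma$ exceeds the spectral radius by a relative margin of at least $e^{-\sqrt N}$. If the instantaneous response vanishes, the loss is bounded independently of $N$. This holds for the model reduction error whenever the Petrov-Galerkin test space contains the performance outputs.
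\end{abstract}

\section{Introduction}
Predictive control of a system with thousands of states becomes practical when the online optimization uses a reduced order model (ROM) in place of the full order model (FOM). A reduced order model predictive control (ROMPC) scheme must then tighten its constraints by a bound on the error between the two models. This error obeys a linear system as large as the FOM. It is commonly summarized by an overshoot $M$, a rate $\gamma$ and a weight $G$ such that $\|A_\epsilon^k\|_G\le M\gamma^k$.

Lorenzetti and Pavone \cite{LP} apply such an estimate to the older inputs of the error system and treat the recent ones by linear programming. They give two recipes for $(M,\gamma,G)$, one based on a Lyapunov equation and one on an eigenvalue decomposition. They also formulate an idealized problem for $G$, which they regard as intractable. This suggests a question that, to our knowledge, has not been asked: \emph{how good would the bound be if the triple were chosen perfectly?} The bound is a product of $M$, a norm of the forcing, and a norm of the constraint row. A large overshoot might therefore be repaid by the other two factors. We show that it is repaid, and by how much.

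{\em Related Work:} Weighted norm bounds for ROMPC appear in the scalar error bounding system of \cite{Loe}, in \cite{LP}, and recently for nonlinear models in \cite{PKKP}. K\"ohler, Scholz and Zeilinger \cite{KSZ} tune a related bound by semidefinite programming and report large gains on an example. These papers do not give the worst-case loss under optimal tuning.

For contractive weights ($M=1$) much is known. Invariant ellipsoid bounds on impulse responses, and their conservatism, are discussed in \cite{BEFB}. The closest result is due to Li and Zhou \cite{LZ}. They prove that the best contractive weight overestimates the peak Euclidean norm of the powers of a stable $N\times N$ matrix by up to a factor $2(N-1)$. Under a spectral margin $\sigma$, their factor has order $\sqrt{N\min\{N,1+\log(1/\sigma)\}}$. Our Proposition \ref{prop:contr} adapts their argument and serves only as a tool. For one input and one output, the case $\kappa=0$ of Theorem \ref{thm:upper} is also close to a rescaling in their Appendix A.

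For $M>1$ and scalar responses, the underlying norms were studied by Peller \cite{Pel} and Pisier \cite{Pis}, without a restriction on the state dimension. We borrow two ideas from Pisier. The first is to sort products of matrix powers by their number of factors \cite{Pis,Pis2}. The second is to place different oscillations in widely separated time windows \cite{Pis}. What is new here is the optimal dependence on the state dimension when overshoot is allowed.

{\em Statement of Contributions:} Let $p$ and $q$ be the numbers of independent forcing and constraint directions, let $s=\min\{p,q\}$, and let $\kappa\in[0,1]$ bound the instantaneous response relative to the envelope. For any rate above the spectral radius, we prove that optimal tuning loses at most the factor
\[
\sqrt{pq}+2(\kappa^2sNpq)^{1/4}+3(\kappa^2sN)^{1/3}.
\]
For $N\ge12\max\{p,q\}$ we construct ROMPC problems that match this within a factor of $30$ if $s=1$, or if $\kappa^2sN$ lies outside the interval $(pq,(pq)^3)$. In the remaining range a further gap of at most $s^{1/4}$ is left open. For $p=q=1$ we also find the exact order of the worst loss under every spectral margin. Finally, we show that both recipes of \cite{LP} can lose a factor $N/36$ on a problem where optimal tuning loses nothing. All results concern the forced error. The response to an initial error is not optimized.

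{\em Organization:} Section \ref{sec:prob} defines the bound and its loss. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower estimates, and Section \ref{sec:margin} treats spectral margins. Section \ref{sec:comp} explains how to compute good parameters, and Section \ref{sec:disc} discusses the consequences for existing schemes.

\section{Problem Formulation}\label{sec:prob}

\subsection{Error Dynamics}
We use the setting of \cite{LP}. The FOM has $n^f$ states, $m$ inputs, dynamics matrices $A^f,B^f$, measurement matrix $C^f$ and performance matrix $H^f$. A Petrov-Galerkin projection with trial basis $V$ and test basis $W$ gives a ROM $(A,B,C,H)$ of order $n$. With feedback gain $K$ and estimator gain $L$, the joint error has dimension $n^f+n$ and satisfies
\[
\epsilon_{k+1}=A_\epsilon\epsilon_k+B_\epsilon r_k+G_\epsilon\omega_k,
\]
\[
A_\epsilon=\begin{bmatrix}A^f&B^fK\\ LC^f&A+BK-LC\end{bmatrix},\qquad
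B_\epsilon=\begin{bmatrix}P_\perp A^fV&P_\perp B^f\\0&0\end{bmatrix},\qquad
P_\perp=I-V(W^TV)^{-1}W^T.
\]
The nominal state and input $r_k=(\bar x_k,\bar u_k)$ lie in a polytope $\bar{\mathcal X}\times\mathcal U$, and the disturbance $\omega_k$ lies in another polytope. The performance constraints $H_zz\le b_z$ and input constraints $H_uu\le b_u$ are tightened by bounds on $\theta^T\epsilon_k$. Here $\theta^T$ runs through the rows of $E_z=[H_zH^f\;\;0]$ and $E_u=[0\;\;H_uK]$.

\subsection{Weighted Norm Bound}
Let $\Theta$ be the finite set of constraint rows that share one weight. Let $\D$ be a finite set whose convex hull contains the forcing. For the model reduction error, $\D$ is the image under $B_\epsilon$ of the vertices of $\bar{\mathcal X}\times\mathcal U$. Disturbances are handled in the same way with $G_\epsilon$.

For $G\succ0$ write $\|x\|_G=(x^TGx)^{1/2}$, with the same notation for the induced matrix norm. A triple $(M,\gamma,G)$ with $\gamma<1$ is \emph{admissible} if $\|A_\epsilon^k\|_G\le M\gamma^k$ for all $k\ge0$. Define
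\[
\alpha=\max_{\theta\in\Theta}\|\theta\|_{G^{-1}},\qquad \beta=\max_{d\in\D}\|d\|_G,\qquad J=M\alpha\beta .
\]
Then $|\theta^TA_\epsilon^kd|\le J\gamma^k$. Hence inputs that are at least $\tau$ steps old contribute at most
\begin{equation}\label{eq:tail}
J\gamma^\tau/(1-\gamma)
\end{equation}
to $|\theta^T\epsilon|$. This is the forced part of the term $\Delta^{(1)}(\theta)$ in \cite{LP}, where $\beta$ is called $C_r$ or $C_\omega$. We write $J^*$ for the infimum of $J$ over all admissible triples with a given rate $\gamma$.

\subsection{Measure of Conservatism}
Let $\rho(\cdot)$ denote the spectral radius. The upper bounds need only the following assumptions.

\begin{ass}\label{ass:dim}
The matrix $A_\epsilon$ has order at most $N$, and $\rho(A_\epsilon)<\gamma<1$. The sets $\D$ and $\Theta$ span nonzero subspaces of dimensions at most $p$ and $q$.
\end{ass}

\begin{ass}\label{ass:env}
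The numbers $\mu>0$ and $\kappa\in[0,1]$ satisfy, for all $\theta\in\Theta$, $d\in\D$ and $k\ge0$,
\[
|\theta^TA_\epsilon^kd|\le\mu\gamma^k,\qquad |\theta^Td|\le\kappa\mu .
\]
\end{ass}

The value $\kappa=1$ imposes no extra restriction. No admissible triple has $J$ below the least valid $\mu$. The ratio $J^*/\mu$ therefore measures what is lost by passing through a weighted norm. Throughout, $s=\min\{p,q\}$.

\section{Upper Bounds}\label{sec:upper}
We scale $\D$ so that $\mu=1$ and put $F=A_\epsilon/\gamma$. The bounds below increase with $N$, $p$ and $q$, so we may take these to be the exact dimensions. For $M\ge1$ define
\[
\delta(M)=\inf\{\alpha\beta:\ G\succ0,\ \|F^k\|_G\le M\text{ for all }k\ge0\},
\]
so that $J^*=\inf_{M\ge1}M\delta(M)$. We will bound $\delta(M)$ by a sum of four terms.

\subsection{Preliminary Computations}

\subsubsection{Choosing coordinates}
We use John's theorem \cite{John} in the following form. If a bounded set $\mathcal S$ spans a space of dimension $r$, that space has a Euclidean norm in which $\mathcal S$ lies in the unit ball and every linear functional $f$ has norm at most $\sqrt r\,\sup_{\mathcal S}|f|$.

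Apply this to $\D$ and to $\Theta$, and choose orthonormal bases of their spans. We obtain $\D=B_0\D_0$ and $\Theta=C_0^T\Theta_0$, where $\D_0$ and $\Theta_0$ lie in the unit balls of $\R^p$ and $\R^q$. Moreover, for linear maps $X$ from $\R^p$ and $Y$ into $\R^q$,
\begin{equation}\label{eq:john}
\|X\|_2\le\sqrt p\,\max_{u\in\D_0}\|Xu\|_2,\qquad \|Y\|_2\le\sqrt q\,\max_{y\in\Theta_0}\|Y^Ty\|_2 .
\end{equation}
Write $\Phi_k=C_0F^kB_0$. For $u\in\D_0$ and $y\in\Theta_0$ we have $|y^T\Phi_ku|\le1$ and $|y^T\Phi_0u|\le\kappa$.

\subsubsection{Bounding $\delta(1)$}
The next proof follows the duality argument of \cite[Section 2]{LZ}, with finite sets in place of Euclidean balls. The splitting by parity is due to Boyd and Doyle \cite{BD}.

\begin{prop}\label{prop:contr}
Under Assumptions \ref{ass:dim} and \ref{ass:env} with $\mu=1$, we have $\delta(1)\le3N$.
\end{prop}
\begin{proof}
Put $v=\delta(1)$ and assume $v>0$. Consider minimizing $t$ subject to $G\succeq F^TGF$, $G\succeq\theta\theta^T$ for $\theta\in\Theta$, and $d^TGd\le t$ for $d\in\D$. Let $G_L\succ0$ solve $G_L-F^TG_LF=I$. A large multiple of $G_L$ is strictly feasible, and adding a small multiple makes any feasible $G$ definite. Hence the optimal value is $v^2$ and the dual optimum is attained. This gives a probability vector $(\pi_d)$ and matrices $Z,Y_\theta\succeq0$ with
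\[
\sum_d\pi_ddd^T+FZF^T=\sum_\theta Y_\theta+Z,\qquad \sum_\theta\theta^TY_\theta\theta=v^2 .
\]
The numbers $\pi'_\theta=\theta^TY_\theta\theta/v^2$ sum to one. Let $X$, $E$ and $Y$ have the columns $\sqrt{\pi_d}\,d$, $\sqrt{\pi'_\theta}\,\theta$ and $Y_\theta\theta/(v\sqrt{\pi'_\theta})$, omitting indices with $\pi'_\theta=0$. Then $\tr E^TY=v$, and Cauchy-Schwarz gives $YY^T\preceq\sum_\theta Y_\theta$. Assumption \ref{ass:env} gives $\|E^TF^kX\|_{\rm F}\le1$ for all $k$, in the Frobenius norm.

Since $YY^T+Z\preceq XX^T+FZF^T$, there is a matrix $U$ with $\|U\|_2\le1$ and
\[
[\,Y\;\;Z^{1/2}\,]=[\,X\;\;FZ^{1/2}\,]\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix},\qquad U_{22}\in\R^{N\times N}.
\]
Iterating the second block equation, and using $\rho(F)<1$, yields
\[
Y=XU_{11}+\sum_{j\ge0}F^{j+1}XU_{12}U_{22}^jU_{21}.
\]
The matrix $E^TX$ has rank at most $N$, so its nuclear norm is at most $\sqrt N$. Therefore
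\[
v\le\sqrt N+\sum_{j\ge0}\|U_{12}U_{22}^jU_{21}\|_{\rm F}.
\]
The inequalities $U_{12}^TU_{12}\preceq I-U_{22}^TU_{22}$ and $U_{21}U_{21}^T\preceq I-U_{22}U_{22}^T$ telescope to
\[
\sum_{i\ge0}\|U_{12}U_{22}^i\|_{\rm F}^2\le N,\qquad \sum_{i\ge0}\|U_{22}^iU_{21}\|_{\rm F}^2\le N.
\]
By Cauchy-Schwarz, the terms with $j=2i$ and those with $j=2i+1$ each sum to at most $N$. Thus $v\le\sqrt N+2N\le3N$.
\end{proof}

\subsection{Separating Products by Length}
A product $F^{k_\ell}\cdots F^{k_1}$ is again a power of $F$. It is useful to forget this and to reproduce products of different lengths $\ell$ by separate systems.

An \emph{$M$-model} consists of a finite-dimensional Euclidean space $\mathcal H$, operators $T_0,T_1,\dots$ on $\mathcal H$ of norm at most $M$, and linear maps $\tilde B:\R^p\to\mathcal H$ and $\tilde C:\mathcal H\to\R^q$. Its \emph{cost} is $\max_{u\in\D_0}\|\tilde Bu\|\cdot\max_{y\in\Theta_0}\|\tilde C^Ty\|$. It \emph{covers} a set $S$ of nonnegative integers if, for all $\ell\ge0$ and $k_1,\dots,k_\ell\ge0$,
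\[
\tilde CT_{k_\ell}\cdots T_{k_1}\tilde B=\begin{cases}\Phi_{k_1+\dots+k_\ell},&\ell\in S,\\0,&\ell\notin S.\end{cases}
\]

\begin{lem}\label{lem:model}
Let $M\ge1$. If finitely many $M$-models cover sets that partition the nonnegative integers, then $\delta(M)$ is at most the sum of their costs.
\end{lem}
\begin{proof}
Discard models of cost zero, for which $\tilde B=0$ or $\tilde C=0$. Rescale $\tilde B$ and $\tilde C$ in each remaining model so that the two factors of its cost are equal. The orthogonal direct sum is then an $M$-model that covers every length, and its cost is at most the sum of the costs. We work with this model.

Let $\mathcal R\subseteq\mathcal H\oplus\R^N$ be spanned by the pairs $(T_{k_\ell}\cdots T_{k_1}\tilde Bu,\;F^{k_1+\dots+k_\ell}B_0u)$ with $\ell\ge0$ and $u\in\R^p$. If $(\xi,x')\in\mathcal R$, then $(T_k\xi,F^kx')\in\mathcal R$ and $\tilde C\xi=C_0x'$. Fix a Euclidean norm $|\cdot|$ in which $F$ is a contraction. For $t>0$ set
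\[
\|x\|_G^2=\min_{(\xi,x')\in\mathcal R}\big(\|\xi\|^2+t^2|x-x'|^2\big)+t^{-2}|x|^2 .
\]
The minimum is a squared Euclidean distance from $(0,x)$ to a subspace, so this formula defines a matrix $G\succ0$.

Using the competitor $(T_k\xi,F^kx')$ shows that $\|F^kx\|_G\le M\|x\|_G$. Using $(\tilde Bu,B_0u)$ shows that $\|B_0u\|_G^2\le\|\tilde Bu\|^2+O(t^{-2})$. Finally, $y^TC_0x=y^T\tilde C\xi+y^TC_0(x-x')$, so Cauchy-Schwarz gives $\|C_0^Ty\|_{G^{-1}}^2\le\|\tilde C^Ty\|^2+O(t^{-2})$. Now let $t\to\infty$.
\end{proof}

\begin{prop}\label{prop:four}
Under Assumptions \ref{ass:dim} and \ref{ass:env} with $\mu=1$, every $M>1$ satisfies
\begin{equation}\label{eq:four}
\delta(M)\le\kappa\sqrt s+\frac{\sqrt{pq}}{M}+\frac{\sqrt{Npq}}{M^2}+\frac{\delta(1)}{M^2\sqrt{M^2-1}} .
\end{equation}
\end{prop}
\begin{proof}
We apply Lemma \ref{lem:model} to four models.

\emph{Length $0$.} Put $T_k=0$. Take $(\tilde B,\tilde C)=(I_p,\Phi_0)$ if $p\le q$, and $(\tilde B,\tilde C)=(\Phi_0,I_q)$ otherwise. By \eqref{eq:john} the cost is at most $\kappa\sqrt s$.

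\emph{Length $1$.} By \eqref{eq:john}, $\|\Phi_k\|_2\le\sqrt{pq}$. On $\R^p\oplus\R^q$ put
\[
T_k(u,v)=\Big(0,\frac{M\Phi_ku}{\sqrt{pq}}\Big),\qquad \tilde Bu=(u,0),\qquad \tilde C(u,v)=\frac{\sqrt{pq}}{M}\,v.
\]
The cost is at most $\sqrt{pq}/M$.

\emph{Length $2$.} Apply John's theorem to the bounded set $\{F^kd:k\ge0,\ d\in\D\}$ in its span $\mathcal X$. On this set each functional $\theta^TF^j$ is bounded by one, so it has norm at most $\sqrt N$ on $\mathcal X$. By \eqref{eq:john}, the maps $F^kB_0:\R^p\to\mathcal X$ and $C_0F^k:\mathcal X\to\R^q$ have norms at most $\sqrt p$ and $\sqrt{Nq}$. On $\R^p\oplus\mathcal X\oplus\R^q$ put
\[
T_k(u,x,v)=M\Big(0,\frac{F^kB_0u}{\sqrt p},\frac{C_0F^kx}{\sqrt{Nq}}\Big),\qquad \tilde Bu=(u,0,0),\qquad \tilde C(u,x,v)=\frac{\sqrt{Npq}}{M^2}\,v.
\]
The cost is at most $\sqrt{Npq}/M^2$.

\emph{Lengths $3$ and more.} Equip $\R^N$ with a weight in which $F$ is a contraction. On four orthogonal copies of this space put
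\[
T_k(x_0,x_1,x_2,x_3)=\big(0,\;MF^kx_0,\;MF^kx_1,\;F^k(\sqrt{M^2-1}\,x_2+x_3)\big).
\]
Cauchy-Schwarz in the last component gives $\|T_k\|\le M$. Take $\tilde Bu=(B_0u,0,0,0)$ and $\tilde C(x_0,\dots,x_3)=C_0x_3/(M^2\sqrt{M^2-1})$. An input reaches the last copy after three factors and then stays there, so this model covers exactly the lengths $\ell\ge3$. The infimum of its cost over contractive weights is the last term of \eqref{eq:four}.
\end{proof}

\subsection{Optimizing the Overshoot}

\begin{thm}[Upper Bound]\label{thm:upper}
Under Assumptions \ref{ass:dim} and \ref{ass:env},
\[
J^*/\mu\le\sqrt{pq}+2(\kappa^2sNpq)^{1/4}+3(\kappa^2sN)^{1/3}.
\]
\end{thm}
\begin{proof}
Put $a=\kappa\sqrt s\le N$. Propositions \ref{prop:contr} and \ref{prop:four} give, for $M\ge2$,
\begin{equation}\label{eq:trade}
M\delta(M)\le aM+\sqrt{pq}+\frac{\sqrt{Npq}}{M}+\frac{2\sqrt3\,N}{M^2}.
\end{equation}
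If $a=0$, let $M\to\infty$. Otherwise take $M=\max\{(Npq/a^2)^{1/4},\,2(N/a)^{1/3}\}\ge2$. The first term of \eqref{eq:trade} is then at most $(a^2Npq)^{1/4}+2(a^2N)^{1/3}$. The third is at most $(a^2Npq)^{1/4}$, and the fourth is at most $(a^2N)^{1/3}$.
\end{proof}

The dimension enters only through $\kappa^2N$. For the model reduction error, $\kappa$ is governed by the projection.

\begin{cor}[Dimension-Free Bound]\label{cor:free}
Let Assumptions \ref{ass:dim} and \ref{ass:env} hold, with $\D$ describing the model reduction error. Suppose that $\Theta$ consists of rows of $E_u$, or that the columns of $(H^f)^T$ lie in the range of $W$. Then $J^*\le\sqrt{(n+m)q}\,\mu$, whatever the value of $n^f$.
\end{cor}
\begin{proof}
The matrix $B_\epsilon$ has $n+m$ columns, so we may take $p=n+m$. We always have $E_uB_\epsilon=0$. The range condition and $W^TP_\perp=0$ give $H^fP_\perp=0$, and hence $E_zB_\epsilon=0$. In both cases Theorem \ref{thm:upper} applies with $\kappa=0$.
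\end{proof}

\section{Lower Bounds}\label{sec:lower}
We now construct problems on which no weight does much better. Replacing $(A_\epsilon,\D,\Theta,G)$ by $(A_\epsilon^T,\Theta,\D,G^{-1})$ preserves $J$. We therefore assume $q\le p$, and use the transposed responses in the other case.

\subsection{A Family of Impulse Responses}
Fix integers $w,P\ge1$ and real $P$-periodic sequences $g_1,\dots,g_w$ bounded by one. Put
\[
t_i=200^{i-1}P,\qquad \lambda_0=0,\qquad \lambda_i=e^{-1/(60t_i)}\ \ (0<i<w),\qquad \lambda_w=1,\qquad \varrho=e^{-1/(60t_w)} .
\]
Let $\phi_i(t)=\lambda_i^t-\lambda_{i-1}^t$, with $0^0=1$. These numbers are nonnegative, vanish at $t=0$, and sum to one for $t\ge1$. Choose input indices $a_i\in\{1,\dots,p\}$ with $a_i\equiv i\pmod p$, output indices $o_i\in\{1,\dots,q\}$, and a matrix $D\in\R^{q\times p}$. Define
\begin{equation}\label{eq:family}
\Phi_0=D,\qquad \Phi_t=\varrho^t\sum_{i=1}^w\phi_i(t)\,g_i(t)\,e_{o_i}e_{a_i}^T\quad(t\ge1).
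\end{equation}
We take $\D_0=\{\pm1\}^p$ and a spanning set $\Theta_0\subseteq[-1,1]^q$. Then $|y^T\Phi_tu|\le\varrho^t$ for $t\ge1$, $u\in\D_0$ and $y\in\Theta_0$.

In the $i$-th time window the response is close to $g_i$:
\begin{equation}\label{eq:window}
|(\Phi_t)_{o_i,a_i}-g_i(t)|\le\tfrac14\qquad\text{for }t_i\le t\le t_i+2P .
\end{equation}
Indeed, such $t$ lie in $[t_i,3t_i]$, where $\lambda_i^t\ge19/20$, $\varrho^t\ge19/20$ and $\lambda_{i-1}^t\le1/20$. Thus $\phi_i(t)\ge9/10$, and the deviation is at most $2(1-\phi_i(t))+1/20\le1/4$.

Suppose each $g_i$ is a combination of $r$ cosines. A sequence $(\varrho\lambda)^t\cos(\vartheta t)$ is realized by a scaled rotation with two states, and the term $D$ by at most $q$ states with zero dynamics. Hence $\Phi_t=\hat C\hat F^t\hat B$ for a real diagonalizable $\hat F$ of order at most $4wr+q$, with $\rho(\hat F)=\varrho$.

\subsection{Embedding in a ROMPC Problem}\label{sec:embed}
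Given any stable triple $(\hat F,\hat B,\hat C)$ and finite spanning sets $\D_0,\Theta_0$, take
\[
A^f=\diag(0,\hat F),\quad B^f=\begin{bmatrix}e_1^T\\\hat B\end{bmatrix},\quad C^f=e_1^T,\quad H^f=[\,e_1\;\;\hat C\,],\quad V=W=e_1,\quad K=0,\quad L=0 .
\]
Let $\mathcal U$ be the convex hull of $\pm\D_0$, impose $|y^Tz|\le1$ for $y\in\Theta_0$, and take no disturbances. The constraint sets are compact, and the scalar ROM is controllable and observable. We have $A_\epsilon=\diag(0,\hat F,0)$ and $B_\epsilon r=(0,\hat B\bar u,0)$. The error system thus realizes $\Phi_t$ with two additional states. Scaling $\hat B$ makes the ROM as accurate as desired without changing $J/\mu$.

\subsection{Testing an Arbitrary Weight}
Let $\Phi_t=C_0F^tB_0$ be \emph{any} real realization, and suppose that $\|F^t\|_G\le M$ for all $t\ge0$. Write $b_a$ for the columns of $B_0$ and $c_o^T$ for the rows of $C_0$. Averaging $\|B_0u\|_G^2$ over $u\in\{\pm1\}^p$ gives
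\begin{equation}\label{eq:signs}
\sum_{a=1}^p\|b_a\|_G^2\le\beta^2 .
\end{equation}
Extend the norms to complex vectors, which does not change the induced norm of a real matrix. Let $\zeta=e^{2\pi\mathrm i/P}$ and $\Pi_\nu=P^{-1}\sum_{j=0}^{P-1}\zeta^{-\nu j}F^j$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{\nu=0}^{P-1}\|\Pi_\nu b\|_G^2=\frac1P\sum_{j=0}^{P-1}\|F^jb\|_G^2\le M^2\|b\|_G^2,\qquad
\sum_{\nu=0}^{P-1}\|\Pi_\nu^Tc\|_{G^{-1}}^2\le M^2\|c\|_{G^{-1}}^2 .
\end{equation}

\begin{thm}[Lower Bound]\label{thm:lower}
Let $p,q\ge1$, $N\ge12\max\{p,q\}$ and $\kappa\in[0,1]$. There is a ROMPC error system, with spectral radius $\varrho<1$, that satisfies Assumptions \ref{ass:dim} and \ref{ass:env} with $\mu=1$ for every $\gamma\in(\varrho,1)$, and for which every admissible triple, at any rate, has
\[
J\ge\tfrac15\max\big\{\sqrt{pq},\;(\kappa^2Npq)^{1/4},\;(\kappa^2sN)^{1/3}\big\}.
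\]
\end{thm}
\begin{proof}
Take $w=\lfloor N/6\rfloor$, $P=2w+1$ and $g_i(t)=\cos(2\pi it/P)$. Then $w\ge p$, $w\ge N/9$ and $4w+q+2\le N$. Embed \eqref{eq:family} as in Section \ref{sec:embed}. Every admissible triple satisfies $\|A_\epsilon^t\|_G\le M$, so \eqref{eq:signs} and \eqref{eq:parseval} apply with $F=A_\epsilon$. We give two examples, and use the first exactly when $\sqrt{pq}$ is the largest of the three terms.

\emph{First example.} Take $D=0$, $\Theta_0=\{\pm1\}^q$ and $o_i\equiv i\pmod q$. As in \eqref{eq:signs}, we have $\sum_o\|c_o\|_{G^{-1}}^2\le\alpha^2$. Since $g_i(t_i)=1$, \eqref{eq:window} gives $3/4\le M\|c_{o_i}\|_{G^{-1}}\|b_i\|_G$ for $i\le p$. Each output index occurs at most $2p/q$ times among these $i$. Summing and applying Cauchy-Schwarz gives $3p/4\le M\sqrt{2p/q}\,\alpha\beta$. Hence $J\ge\frac12\sqrt{pq}$.

\emph{Second example.} Take $D=\kappa[\,I_q\;\;0\,]$, $\Theta_0=\{e_1,\dots,e_q\}$ and $o_i=1$. For $a\le q$ we have $\kappa=c_a^Tb_a\le\alpha\|b_a\|_G$. With \eqref{eq:signs} this gives
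\begin{equation}\label{eq:L0}
\alpha\beta\ge\kappa\sqrt q .
\end{equation}
Next consider the two numbers
\[
c_1^T\Pi_iF^{t_i}b_{a_i}=\frac1P\sum_{j=0}^{P-1}\zeta^{-ij}(\Phi_{t_i+j})_{1,a_i},\qquad
c_1^T\Pi_iF^{t_i}\Pi_ib_{a_i}=\frac1{P^2}\sum_{j,l=0}^{P-1}\zeta^{-i(j+l)}(\Phi_{t_i+j+l})_{1,a_i}.
\]
If the entries of $\Phi$ are replaced by the values of $g_i$, both equal $1/2$, because $P$ divides $t_i$ and does not divide $2i$. By \eqref{eq:window}, both numbers have modulus at least $1/4$.

Sum these moduli over $i=1,\dots,w$ and apply Cauchy-Schwarz. By \eqref{eq:signs} and \eqref{eq:parseval},
\[
\sum_i\|\Pi_i^Tc_1\|_{G^{-1}}^2\le M^2\alpha^2,\qquad \sum_i\|b_{a_i}\|_G^2\le\frac{2w}{p}\beta^2,\qquad \sum_i\|\Pi_ib_{a_i}\|_G^2\le M^2\beta^2 .
\]
The factor $F^{t_i}$ contributes one more $M$. We obtain $w/4\le M^2\sqrt{2w/p}\,\alpha\beta$ and $w/4\le M^3\alpha\beta$, so
\begin{equation}\label{eq:L23}
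M^2\alpha\beta\ge\frac{\sqrt{Np}}{17},\qquad M^3\alpha\beta\ge\frac N{36}.
\end{equation}
Combining \eqref{eq:L0} and \eqref{eq:L23} eliminates $M$:
\[
J^2=(M^2\alpha\beta)(\alpha\beta)\ge\frac{\kappa\sqrt{Npq}}{17},\qquad
J^3=(M^3\alpha\beta)(\alpha\beta)^2\ge\frac{\kappa^2qN}{36}.\qedhere
\]
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} differ by a factor of at most $30s^{1/4}$. The factor is at most $30$ if $s=1$. It is also at most $30$ if $\kappa^2sN\le pq$ or $\kappa^2sN\ge(pq)^3$, since the middle term is then dominated by one of the others. In particular, for a single constraint direction and $N\ge12p$, the worst loss has order
\[
\sqrt p+(\kappa^2Np)^{1/4}+(\kappa^2N)^{1/3}.
\]

\section{Dependence on the Spectral Margin}\label{sec:margin}
The examples above have exponentially separated time scales. This section shows that the cube root requires a very small margin, and finds the order of the loss otherwise.

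We use \cite[Theorem 2.6]{LZ}, which implies the following. There is an absolute constant $c_0$ such that every real matrix $T$ of order $d$ with $\rho(T)\le1-\sigma$ admits $Q\succ0$ with $T^TQT\preceq Q$ and
\begin{equation}\label{eq:LZ}
\sqrt{\operatorname{cond}Q}\le c_0\sqrt{d\min\{d,1+\log(1/\sigma)\}}\;\sup_{k\ge0}\|T^k\|_2 .
\end{equation}

\begin{thm}[Spectral Margin]\label{thm:margin}
Let $N\ge12$, $\sigma,\gamma\in(0,1)$ and $\Lambda=\min\{N,1+\log(1/\sigma)\}$. Consider the error systems that satisfy Assumptions \ref{ass:dim} and \ref{ass:env} with $p=q=\kappa=1$ and have $\rho(A_\epsilon)\le(1-\sigma)\gamma$. The supremum of $J^*/\mu$ over these systems lies between two positive absolute multiples of
\[
N^{1/4}+(N\Lambda)^{1/6}.
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} Normalize as in Section \ref{sec:upper}, and let $d$ and $\theta$ be longest elements of $\D$ and $\Theta$. The system
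\[
F'=\begin{bmatrix}F&d\\0&0\end{bmatrix},\qquad d'=e_{N+1},\qquad\theta'=(\theta,0)
\]
has the response $0,\theta^Td,\theta^TFd,\dots$ By Theorem \ref{thm:upper} with $\kappa=0$, it has a weight $G$ with $\sup_k\|(F')^k\|_G\,\alpha\beta\le2$. Apply \eqref{eq:LZ} to $G^{1/2}F'G^{-1/2}$. The weight $G^{1/2}QG^{1/2}$ is contractive for $F'$ and has $\alpha\beta\le4c_0\sqrt{N\Lambda}$. Restrict it to the invariant subspace $\R^N\times\{0\}$, which contains $(d,0)=F'd'$. This shows that $\delta(1)\le4c_0\sqrt{N\Lambda}$. Now use \eqref{eq:four} with $M=2\max\{N^{1/4},(N\Lambda)^{1/6}\}$.

\emph{Lower bound.} The response $1,0,0,\dots$ has $J^*\ge\mu=1$, so we may assume that $N$ is large. We construct normalized responses $\Phi_t=c^TF^tb$ with $\Phi_0=1$, which forces $\alpha\beta\ge1$. They are embedded as in Section \ref{sec:embed}, with $\gamma\hat F$ in place of $\hat F$.

For $r$ a power of two, the Rudin-Shapiro signs $\varepsilon_j=\pm1$ satisfy $|\sum_{j=1}^r\varepsilon_jz^j|\le\sqrt{2r}$ for $|z|=1$ \cite{Rud}. Put $P=2wr+1$ and
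\[
g_i(t)=\frac1{\sqrt{2r}}\sum_{j=1}^r\varepsilon_j\cos\frac{2\pi((i-1)r+j)t}{P}.
\]
Then $|g_i|\le1$. At each frequency $\nu$ in the block $(i-1)r<\nu\le ir$, the Fourier coefficient $P^{-1}\sum_{t=0}^{P-1}\zeta^{-\nu t}g_i(t)$ has modulus $1/\sqrt{8r}$.

Suppose first that $\Lambda\le\sqrt N$, so that $N^{1/4}$ is the larger term. Take $w=1$ and the largest $r$ with $4r+4\le N$. Let $\Phi_t=g_1(t-1)$ for $1\le t<2P$, and $\Phi_t=0$ afterwards. A nilpotent shift register with $2P$ states realizes this response. We have $|c^T\Pi_\nu F\Pi_\nu b|=1/\sqrt{8r}$ for $1\le\nu\le r$. Parseval's identity gives $\sum_\nu\|F\Pi_\nu b\|_G^2\le M^2\beta^2$. With \eqref{eq:parseval}, it follows that $J^2\ge M^2\alpha\beta\ge\sqrt{r/8}$. This has order $\sqrt N$.

Suppose now that $\Lambda>\sqrt N$. Use \eqref{eq:family} with $D=1$, $w=\lfloor\Lambda/20\rfloor$, and the largest $r$ with $4wr+3\le N$. For large $N$ the margin condition holds, because
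\[
1-\varrho\ge\frac{1}{120\,t_w}\ge\frac{200^{-w}}{N}\ge e^{1-\Lambda}\ge\sigma .
\]
For $\nu$ in the $i$-th block, $c^T\Pi_\nu F^{t_i}\Pi_\nu b$ equals the Fourier coefficient of $g_i$ plus an error. By \eqref{eq:window} and Parseval's identity in one of the two summation indices, these errors form a vector of Euclidean norm at most $1/4$. The moduli in one block therefore sum to at least $(8^{-1/2}-1/4)\sqrt r\ge\sqrt r/10$. Summing over the blocks and using \eqref{eq:parseval} gives $J^3\ge M^3\alpha\beta\ge w\sqrt r/10$. Since $wr\ge(N-3)/8$, this has order $\sqrt{N\Lambda}$.
\end{proof}

\section{Computing Parameters $(M,\gamma,G)$}\label{sec:comp}

\subsection{Lyapunov and Eigenvalue Methods}
The Lyapunov method of \cite{LP} takes $M=1$. The eigenvalue method takes $\gamma=\rho(A_\epsilon)$ and $M=\|G^{1/2}T\|_2\|T^{-1}G^{-1/2}\|_2$, where $T$ diagonalizes $A_\epsilon$. Neither method benefits from overshoot.

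\begin{cor}\label{cor:sep}
For each $N\ge12$ there is a ROMPC error system of dimension at most $N$, with $p=q=1$, that has the following properties. At every rate $\gamma\in(\rho(A_\epsilon),1)$, the value $J^*$ equals the least valid $\mu$, which is at most one. Every admissible triple with $M=1$ has $J\ge N/36$, and so does the eigenvalue method for every choice of $G$.
\end{cor}
\begin{proof}
Use the second example of Theorem \ref{thm:lower} with $\kappa=0$. The first claim follows from Theorem \ref{thm:upper}, and the claim for $M=1$ from \eqref{eq:L23}.

For the eigenvalue method, consider the Euclidean norm $x\mapsto\|T^{-1}x\|_2$ on real vectors. In this norm $A_\epsilon$ is a contraction. The corresponding values of $\alpha$ and $\beta$ are at most $\|G^{1/2}T\|_2$ and $\|T^{-1}G^{-1/2}\|_2$ times those for $G$. Their product is thus at most $J$, and \eqref{eq:L23} applies with $M=1$.
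\end{proof}

\subsection{Semidefinite Programming Method}
Under Assumption \ref{ass:dim}, the optimum can be approached by convex optimization. Fix $M\ge1$ and an integer $\bar k\ge1$, and minimize $t$ over $G\succ0$ subject to
\[
G\succeq\theta\theta^T\ \ (\theta\in\Theta),\qquad d^TGd\le t\ \ (d\in\D),\qquad (F^k)^TGF^k\preceq M^2G\ \ (k<\bar k),\qquad (F^{\bar k})^TGF^{\bar k}\preceq G .
\]
The last two conditions imply $\|F^k\|_G\le M$ for all $k$. Conversely, any such $G$ satisfies them for all large $\bar k$, since $F^{\bar k}\to0$. The optimal values therefore converge to $\delta(M)^2$.

The remaining search over $M$ is convex on a logarithmic scale, by a standard interpolation argument (compare \cite{SO}). Write two weights as $G_0$ and $G_1$ on the curve $G_t=S^Te^{2t\Omega}S$, with $\Omega$ real and diagonal. Each of $\|F^k\|_{G_t}$, $\|d\|_{G_t}$ and $\|\theta\|_{G_t^{-1}}$ is the norm of an entire matrix function of $t$, and this norm depends only on the real part of $t$. By the three lines theorem, each is log-convex in $t$. Hence
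\[
\delta(M_0^{1-t}M_1^t)\le\delta(M_0)^{1-t}\delta(M_1)^t\qquad(0\le t\le1).
\]
These programs involve matrices of order $N$, and we make no claim that they scale to very large models.

\section{Discussion}\label{sec:disc}

\subsection{Consequences for Existing Schemes}
The scalar error bounding system of \cite{Loe}, in the discrete-time form given in \cite{LP}, has the steady-state tightening \eqref{eq:tail} with $\tau=0$ under maximal forcing. In the example of Theorem \ref{thm:lower} with $p=q=\kappa=1$, the true forced error is at most $1/(1-\varrho)$. Every admissible rate is at least $\varrho$. So no choice of $(M,\gamma,G)$ brings that tightening below $N^{1/3}/5$ times the true worst-case error.

The scheme of \cite{LP} is less sensitive. It recovers a factor $J/\mu$ by adding $\lceil\log(J/\mu)/\log(1/\gamma)\rceil$ steps to the horizon of its linear programs.

\subsection{Scope of the Results}
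The lower bounds concern the product $M\alpha\beta$ for a weight on the original error state. They do not apply to linear programming bounds or to the dissipation inequalities of \cite{KSZ}.

When $\tau\ge1$, they can also be avoided by storing the newest input in $p$ additional states. Replace $A_\epsilon$, $B_0u$ and $\theta$ by
\[
\begin{bmatrix}A_\epsilon&A_\epsilon B_0\\0&0\end{bmatrix},\qquad(0,u),\qquad(\theta,0).
\]
The response is unchanged for $k\ge1$ and vanishes at $k=0$. Theorem \ref{thm:upper} then bounds the loss in \eqref{eq:tail} by $\sqrt{pq}$, for every projection and for disturbances as well.

The favorable weights may have a large overshoot and be badly conditioned. They can therefore enlarge the bound on the response to an initial error, which may be estimated with a separate weight.

\section{Conclusion}
For fixed numbers of forcing and constraint directions, an optimally tuned weighted norm bound on the forced error loses a worst-case factor of order $N^{1/3}$. With one direction of each kind, the order is $N^{1/4}$ under any relative spectral margin of at least $e^{-\sqrt N}$. The dependence on $N$ disappears when the forcing has no instantaneous effect on the constraints. For the model reduction error, a condition on the test space guarantees this. Reaching these orders can require an overshoot that neither the Lyapunov method nor the eigenvalue method exploits.

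{\em Future Work:} When $s>1$ and $pq<\kappa^2sN<(pq)^3$, our upper and lower bounds still differ by up to $s^{1/4}$ beyond a constant factor. It also remains to be seen whether nearly optimal weights can be computed at the scale of finite element models, and how much they gain there.

\begin{thebibliography}{99}
\bibitem{LP} J. Lorenzetti and M. Pavone, ``Error bounds for reduced order model predictive control,'' arXiv:1911.12349.
\bibitem{Loe} M. L\"ohning, M. Reble, J. Hasenauer, S. Yu, and F. Allg\"ower, ``Model predictive control using reduced order models: Guaranteed stability for constrained linear systems,'' \emph{J. Process Control}, vol. 24, 2014.
\bibitem{PKKP} L. Pabon, J. K\"ohler, R. Kasichainula, and M. Pavone, ``Full-order safety for nonlinear reduced-order MPC,'' arXiv:2610.19250.
\bibitem{KSZ} J. K\"ohler, C. Scholz, and M. Zeilinger, ``Robust reduced-order model predictive control using peak-to-peak analysis of filtered signals,'' arXiv:2511.03002.
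\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{LZ} X. Li and B. Zhou, ``Sharp similarity bounds for transient peaks of matrix powers and exponentials,'' arXiv:2612.44172.
\bibitem{Pel} V. V. Peller, ``Estimates of functions of power bounded operators on Hilbert spaces,'' \emph{J. Operator Theory}, vol. 7, 1982.
\bibitem{Pis} G. Pisier, ``Multipliers of the Hardy space $H^1$ and power bounded operators,'' arXiv:math/0009074.
\bibitem{Pis2} G. Pisier, ``The similarity degree of an operator algebra,'' \emph{St. Petersburg Math. J.}, vol. 10, 1999.
\bibitem{John} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}. Interscience, 1948.
\bibitem{BD} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Systems \& Control Letters}, vol. 9, 1987.
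\bibitem{Rud} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol. 10, 1959.
\bibitem{SO} R. S. Sezginer and M. L. Overton, ``The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices,'' \emph{IEEE Trans. Automatic Control}, vol. 35, 1990.
\end{thebibliography}

\end{document}
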